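# Differentiability in convex stochastic programming problems with dependent random elements: exact bounds on the dimension and the Hölder exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider two–stage stochastic programs with a convex inner problem on a compact set. The right–hand side is absolutely continuous and satisfies a Slater condition. The cost contains a second random element, which has a conditional density given the first. Kaňková proved differentiability of the outer objective when the two elements are independent. We determine how far independence can be relaxed.

With $n\le3$ recourse variables it can be omitted, and with $n\ge4$ it cannot. If $n\ge4$ and the first element has a density and enters the right–hand side with full rank, an $\alpha$–Hölder conditional density guarantees differentiability exactly when $\alpha\ge(n-2)/(n-1)$. Both facts follow from a sharp bound on the dimension of the set of Kuhn–Tucker vectors. We also find the least number of recourse variables with which, under affine constraints, every convex Lipschitz function is an outer objective. In a three–stage version of the model a Lipschitz density still suffices, but no smaller Hölder exponent does.

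**Keywords and phrases:** Two–stage stochastic programming, dependent random elements, Kuhn–Tucker vectors, differentiability, critical values.

**Classification:** 90C15, 90C31

## 1 Introduction

A continuously distributed right–hand side is expected to smooth the objective of a two–stage problem, because the kinks of the inner optimal value are met with probability zero. In applications, however, the observed right–hand side (a demand, say) also carries information about future costs. The kinks then move with the observation, and they may move so as to be met with positive probability.

Let $\xi^1$ be a random vector with support $Z^1\subset\mathbb R^{s_1}$, and let $\xi^2$ be a random vector with values in a compact set $Z^2$. Let $X^1\subset\mathbb R^d$, $X^2\subset\mathbb R^n$, $f=(f_1,\dots,f_l)$ and $h=(h_1,\dots,h_l)$. We consider the problem:

Find
$$\inf\{\mathcal Q(x)\mid x\in X^1\},\qquad \mathcal Q(x)=E\,Q(x,\xi^1),\tag{1}$$
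where
$$Q(x,z)=h_0(x,z)+\min\{g(v,z)\mid v\in X^2,\ f(v)\le h(x,z)\},\tag{2}$$
$$g(v,z)=E[f_0(v,\xi^2)\mid\xi^1=z].\tag{3}$$

Kaňková [7, Theorem 5], continuing [6], proved that $\mathcal Q$ has partial derivatives, and in the convex case expressed them through Kuhn–Tucker vectors. Besides regularity conditions, she assumed that $h(x,\xi^1)$ is absolutely continuous (her D.1) and that $\xi^1,\xi^2$ are independent (her D.3). Dependence, in the form of a Lipschitz conditional density, is allowed in her Theorem 4, which concerns only the Lipschitz property of $Q$.

The aim of this paper is to find exactly when D.3 can be omitted, or replaced by a Hölder conditional density, in convex problems.

Differentiability is classical for linear recourse [5], and is known for semidefinite recourse with a random right–hand side [3]. Two general methods handle dependent costs. One assumes that the right–hand side is absolutely continuous *conditionally* on the cost (compare [11, Chapter 2]). This fails when the conditional expected cost determines the right–hand side. The other is due to Spingarn and Rockafellar [12]. By Sard's theorem, sufficiently smooth constraints have linearly independent active gradients at almost every right–hand side, so multipliers are unique for all differentiable costs at once. Our positive results need neither conditional absolute continuity nor differentiability of the data of the inner problem.

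The closest analytical results are the Morse–Sard theorem for differences of convex functions in the plane (Landis; see Pavlica and Zajíček [8]) and Zajíček's description of the singular sets of convex functions [14]. Our case $n\le3$ is their counterpart for Kuhn–Tucker vectors, though we prove it directly. Our examples start from Whitney's idea [13] of a smooth function with many critical values.

## 2 Problem Analysis

Put
$$Y=\{y\in\mathbb R^l: f(v)<y\text{ for some }v\in X^2\},$$
$$\varphi(y,z)=\min\{g(v,z)\mid v\in X^2,\ f(v)\le y\},$$
with inequalities understood by components. We use the following assumptions.

**A.1.** $X^2$ is nonempty, convex and compact. The functions $f_1,\dots,f_l$ are finite and convex on $\mathbb R^n$. The function $f_0$ is continuous on $\mathbb R^n\times Z^2$ and convex in $v$.

**A.2.** $X^1$ is open. The functions $h_0,\dots,h_l$ are continuous, differentiable in $x$, and Lipschitz in $x$ with a constant $L(z)$ such that $EL(\xi^1)<\infty$. Each $h_0(x,\xi^1)$ is integrable. For some $\varepsilon>0$ we have $h(x,z)-(\varepsilon,\dots,\varepsilon)\in Y$ on $X^1\times Z^1$.

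**A.3.** The conditional laws of $\xi^2$ have a jointly Borel density $p(w|z)$ with respect to one probability measure $\rho$ on $Z^2$. (Independence is the case $p\equiv1$.)

**D.1.** For every $x\in X^1$, the law of $h(x,\xi^1)$ is absolutely continuous in $\mathbb R^l$.

For $0<\alpha\le1$ we introduce one further assumption.

**H($\alpha$).** The vector $\xi^1$ has a Lebesgue density. For every $x$, the map $h(x,\cdot)$ is Lipschitz on $\mathbb R^{s_1}$ and its Jacobian at $\xi^1$ has rank $l$ almost surely. Moreover,
$$|p(w|z)-p(w|z')|\le C|z-z'|^\alpha,\qquad z,z'\in Z^1,\ w\in Z^2.$$

By convention, H(0) is empty. A problem is *of class $\alpha$* if it satisfies A.1–A.3, D.1 and H($\alpha$). We write
$$\kappa=\min\{1/2,\ 1-\alpha\}.$$
The letter $C$ denotes constants that may change from line to line.

For $y\in Y$, the set of Kuhn–Tucker vectors $\Lambda(y,z)=-\partial_y\varphi(y,z)\subset\mathbb R^l_+$ is nonempty, convex and compact. If $v$ is a solution and $\lambda\in\Lambda(y,z)$, then [9, Sections 28, 29]
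$$v\text{ minimizes }g(\cdot,z)+\lambda\cdot f\text{ on }X^2,\qquad\lambda\cdot(f(v)-y)=0.\tag{4}$$

Since $g$ is bounded on $X^2\times Z^1$, (4) bounds these vectors uniformly on the convex set $Y+(\varepsilon,\dots,\varepsilon)$. So $\varphi(\cdot,z)$ is Lipschitz there, uniformly in $z$. The chain rule and dominated convergence give the directional derivatives
$$Q'(x,z;e)=\nabla_xh_0(x,z)\cdot e+\max_{\lambda\in\Lambda(h(x,z),z)}\big(-\lambda\cdot D_xh(x,z)e\big),\qquad \mathcal Q'(x;e)=E\,Q'(x,\xi^1;e).\tag{5}$$
Thus we have to study the dimension of $\Lambda(h(x,\xi^1),\xi^1)$.

## 3 Some Auxiliary Assertions and Definitions

The first lemma is a density argument familiar from the endpoint Morse–Sard theorem; compare Bates [2].

**Lemma 1** *Let $A\subset\mathbb R^m$, $\beta>1$ and $\beta k\ge m$. If $T:A\to\mathbb R^k$ satisfies $|T(a)-T(a')|\le C|a-a'|^\beta$, then $T(A)$ is Lebesgue null.*

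**Proof.** We may assume that $m\ge1$ and, extending $T$ by continuity, that $A$ is compact. Fix an integer $M$, and consider the closed grid cubes of side $r\le1$ that meet $A$. There are $O(r^{-m})$ of them. Call such a cube *full* if all its $M^m$ subcubes of side $r/M$ meet $A$.

Every other cube contains a subcube lying in $\{0<\operatorname{dist}(\cdot,A)\le\sqrt m\,r\}$. The measure of this set tends to zero with $r$, so there are $o(r^{-m})$ such cubes. The image of each has diameter at most $Cr^\beta$.

In a full cube, any two points of $A$ are joined by a chain in $A$ with at most $M$ steps, each of length at most $2\sqrt m\,r/M$. Its image therefore has diameter at most $CM^{1-\beta}r^\beta$.

Since $\beta k\ge m$, the measure of $T(A)$ is at most $o(1)+CM^{(1-\beta)k}$, with $C$ independent of $M$. Let $r\to0$ and then $M\to\infty$. □

The next proof uses Minty's parametrization of a subdifferential, which Alberti and Ambrosio [1] applied to singular sets.

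**Lemma 2** *Let A.1 and A.3 hold with $l=k$. Let $j=1$, or let $j=k$ and $f$ be affine. Let $B\subset Y\times Z^1$. If*

1. *$\Lambda(y,z)$ has an interior point for every $(y,z)\in B$,*
2. *$(n-j)\kappa\le k$,*
3. *in the case $\alpha>1/2$, the function $g(\cdot,z)-g(\cdot,z')$ is Lipschitz on $X^2$ with constant $C|y-y'|^\alpha$ for all $(y,z),(y',z')\in B$,*

*then the projection of $B$ to $\mathbb R^k$ is Lebesgue null.*

**Proof.** For $(y,z)\in B$ choose a solution $v$. An interior point of $\Lambda(y,z)$ has positive components, so $f(v)=y$ by (4). Define the finite convex functions
$$G=\int f_0(\cdot,w)\,\rho(dw),\qquad H=G+\operatorname{dist}(\cdot,X^2)+\sum_{i=1}^kf_i .$$
They do not depend on $z$. Let $V$ be the linear space parallel to $\partial H(v)$.

*Step 1: $\partial f_i(v)\subset V$ for all $i$.* Let $e\perp V$. Then $H'(v;e)+H'(v;-e)=0$. For every convex function the corresponding sum is nonnegative, so it vanishes for each summand of $H$. Differentiating under the integral, we see that it vanishes for $f_0(\cdot,w)$ for $\rho$–almost all $w$. By A.3 it vanishes for $g(\cdot,z)$ too. All these functions thus have two–sided derivatives at $v$ along $e$, and that of the distance function is zero.

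Let $\lambda\in\Lambda(y,z)$. By (4), $v$ is a local minimizer on $\mathbb R^n$ of $g(\cdot,z)+\lambda\cdot f+L\operatorname{dist}(\cdot,X^2)$ for large $L$. Hence
$$g'(v,z;e)+\sum_i\lambda_if_i'(v;e)=0 .$$
As $\lambda$ ranges over a set with interior points, $f_i'(v;\pm e)=0$. So every subgradient of $f_i$ at $v$ is orthogonal to $e$.

*Step 2: a countable decomposition.* If $V=\{0\}$, then $y_1=\min_{\mathbb R^n}f_1$ by Step 1, and such $y$ form a null set. If $f$ is affine of rank less than $k$, the whole set $f(\mathbb R^n)$ is null. If $f$ is affine of rank $k$, Step 1 gives $\dim V\ge k$. We may therefore assume $\dim V\ge j$.

Choose $j$ coordinates onto which $V$ projects surjectively. Then choose $v^*$ in the relative interior of $\partial H(v)$ so that these coordinates of
$$\hat v=v+v^*$$
are rational. Write $v^*=v_0^*+\sum_iv_i^*$, where $v_i^*\in\partial f_i(v)$ and $v_0^*\in\partial(H-\sum_if_i)(v)$. By Step 1 and assumption 1, there are a positive integer $\nu$ and a rational vector $\lambda^0$ with
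$$v^*\pm v_i^*/\nu\in\partial H(v)\quad(1\le i\le k),\qquad\{\lambda:|\lambda-\lambda^0|\le1/\nu\}\subset\Lambda(y,z).\tag{6}$$

Divide $B$ into countably many classes according to $\nu$, $\lambda^0$, the chosen coordinates and their rational values. Within one class, the points $\hat v$ lie in an affine space of dimension $n-j$. Take two members of a class, mark the second by primes, and write $\Delta v=v'-v$, and so on.

*Step 3: a quadratic estimate.* Put $D=H(v')-H(v)-v^*\cdot\Delta v$. This is the sum of the corresponding nonnegative remainders of the summands of $H$. Together with (6), this gives
$$0\le\Delta y_i-v_i^*\cdot\Delta v\le D,\qquad|v_i^*\cdot\Delta v|\le\nu D .$$
The subgradient inequality at $v'$ gives $0\le D\le\Delta v^*\cdot\Delta v$. Expanding $|\Delta v+\Delta v^*|^2$, we obtain
$$|\Delta v|\le|\Delta\hat v|,\qquad|\Delta y_i|\le(1+\nu)|\Delta\hat v|^2 .\tag{7}$$
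In particular, $y$ is a function of $\hat v$ on the class. If $\alpha\le1/2$, then $n-j\le2k$, and Lemma 1 with $\beta=2$ completes the proof.

*Step 4: the case $\alpha>1/2$.* For $\lambda,\lambda'$ in the ball in (6), relation (4) gives
$$g(v',z)+\lambda\cdot y'\ge g(v,z)+\lambda\cdot y,\qquad g(v,z')+\lambda'\cdot y\ge g(v',z')+\lambda'\cdot y'.$$
Add these inequalities and maximize $(\lambda'-\lambda)\cdot\Delta y$ over the ball. By assumption 3,
$$\frac2\nu|\Delta y|\le[g(v',z)-g(v',z')]-[g(v,z)-g(v,z')]\le C|\Delta y|^\alpha|\Delta v|.\tag{8}$$

If $\alpha<1$, then (7) and (8) give $|\Delta y|\le C|\Delta\hat v|^{1/\kappa}$, and Lemma 1 applies with $\beta=1/\kappa$. If $\alpha=1$, solutions belonging to distinct $y$ are at distance at least $2/(\nu C)$. The class then contains only countably many values of $y$. □

For the examples we need a map whose critical values have positive measure. We also need a convex function that dominates its curvature, and whose gradient at the critical points is a Hölder function of the critical value.

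**Lemma 3** *Let $m>2k$, $b=2^k$ and $N=2^m$. There exist a compact set $K\subset[0,2]^k$ of Lebesgue measure 1, a map $u:K\to[0,2]^m$, and functions $\psi:\mathbb R^m\to\mathbb R^k$, $c:\mathbb R^m\to\mathbb R$ such that*

1. *$\psi$ and $c$ are of class $C^t$ for every integer $t<m/k$,*
2. *$c/2+\lambda\cdot\psi$ is convex whenever $|\lambda|_1\le1$,*
3. *$\psi(u(z))=z$ and $D\psi(u(z))=0$ for $z\in K$,*
4. *$q(z)=\nabla c(u(z))$ is $\alpha$–Hölder on $K$ for every $\alpha<1-k/m$.*

**Proof.** *Cantor sets.* For an integer $B\ge2$ and digits $d_r\in\{0,\dots,B-1\}$, put
$$\pi_B(d)=\sum_{r\ge1}d_rB^{-r}(1+1/r).$$
Let $K_B\subset[0,2]$ be the set of all these sums. Fixing the first $r$ digits and taking the convex hull gives an *interval of level $r$*. Its length lies between $B^{-r}$ and $B^{-r}(1+1/(r+1))$. Distinct intervals of level $r$ are therefore at distance at least $B^{-r}/(r(r+1))$, and $K_B$ has measure 1. Set $K=(K_N)^k$.

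*Functions of one variable.* Put $\delta_r=b^{-r}/(2r(r+1))$. To each interval $I$ of level $r$ of $K_b$, attach the two adjacent open intervals of length $\delta_r$, and call them *windows*. The windows of one level are disjoint and do not meet $K_b$.

Let $\eta_I$ equal 1 on $I$ and 0 outside $I$ and its windows. On each window let it be a rescaled copy of a fixed smooth step, which varies only in the middle third.

Fix also a nonnegative smooth function with compact support in $(0,1)$, equal to 1 on $[1/3,2/3]$. Let $\omega_r''$ be $\delta_r^{-2}$ times its rescaled copy on each window of level $r$, and zero elsewhere. Let $\omega_r$ vanish near $-\infty$. Then
$$|\eta_I''|\le C\omega_r'',\qquad|\eta_I'|\le C\delta_r\omega_r''.\tag{9}$$

Write the $r$–th digit of $I$ as $\sum_{j=1}^k2^{j-1}\epsilon_j(I)$ with $\epsilon_j(I)\in\{0,1\}$. With $a_r=N^{-r}(1+1/r)$, define
$$\chi_j=\sum_ra_r\sum_{I\text{ of level }r}\epsilon_j(I)\eta_I,\qquad\omega=\sum_ra_r\omega_r .$$
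For $t\ge2$, the $t$–th derivatives of the $r$–th terms are $O(a_r\delta_r^{-t})=O(r^{2t}2^{-(m-tk)r})$. The terms themselves and their first derivatives are locally $O(a_r\delta_r^{-2})$. Hence the series converge locally in $C^t$ for $t<m/k$, in particular in $C^2$. Moreover, $\chi_j'=0$ on $K_b$, and $|\chi_j''|\le C\omega''$.

*Functions of $m$ variables.* Put
$$\psi_j(u)=\sum_{i=1}^m2^{i-1}\chi_j(u_i),\qquad c(u)=M\sum_{i=1}^m\omega(u_i).$$
For large $M$, assertions 1 and 2 hold.

For $z\in K$, write the $r$–th digit of $z_j$ as $\sum_{i=1}^m2^{i-1}\epsilon_{ijr}$, with $\epsilon_{ijr}\in\{0,1\}$. Define
$$d_{ir}(z)=\sum_{j=1}^k2^{j-1}\epsilon_{ijr},\qquad u_i(z)=\pi_b\big((d_{ir}(z))_r\big).$$
Then $\chi_j(u_i(z))=\sum_ra_r\epsilon_{ijr}$, and assertion 3 follows.

Exactly $1+2\sum_{s\le r}d_sb^{r-s}$ windows of level $r$ lie to the left of $\pi_b(d)$. Each contributes the same constant multiple of $1/\delta_r$ to $\omega_r'$. Consequently
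$$q_i(z)=\gamma_0+\sum_{r\ge1}\gamma_rd_{ir}(z),\qquad0<\gamma_r\le C\sum_{s\ge r}\frac{b^{s-r}a_s}{\delta_s}\le Cr^2(b/N)^r\quad(r\ge1),\tag{10}$$
where we used $b^2<N$. The separation of the intervals of $K_N$ gives
$$d_{ir}(z)\ne d_{ir}(z')\ \Longrightarrow\ |z-z'|\ge N^{-r}/(r(r+1)).\tag{11}$$
If $r$ is the first level at which some digit differs, (10) gives $|q(z)-q(z')|\le Cr^2N^{-(1-k/m)r}$. With (11), this proves assertion 4. □

Call $\Phi:\mathbb R^k\to\mathbb R$ a *penalty* if it is convex, nonincreasing in each variable, and 1–Lipschitz in the maximum norm. An example is
$$\Phi_0(y)=\max\{0,-y_1,\dots,-y_k\}.$$

**Lemma 4** *Let $\Phi$ be a penalty. Then $c(u)/2+\Phi(y-\psi(u))$ is convex in $(u,y)$. If, moreover, $z\in K$ and $F$ is a differentiable function such that $F-c/2$ is convex and $\nabla F(u(z))=0$, then for every $y$*
$$\min_{u\in[0,2]^m}\{F(u)+\Phi(y-\psi(u))\}=F(u(z))+\Phi(y-z).$$

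**Proof.** A penalty is a supremum of affine functions whose slopes satisfy $|\lambda|_1\le1$. So the first assertion follows from Lemma 3.

The functions $F\pm\psi_j$ are convex and stationary at $u(z)$. Hence
$$F(u)-F(u(z))\ge|\psi(u)-z|_\infty\ge\Phi(y-z)-\Phi(y-\psi(u)),$$
with equality at $u=u(z)$. □

## 4 Main Results

### 4.1 Kuhn–Tucker vectors and differentiability

**Theorem 1** *Let the problem be of class $\alpha\in[0,1]$, and let $k\ge1$ be an integer. If at least one of the conditions*

1. *$(n-1)\kappa\le k$,*
2. *$f$ is affine and $(n-k)\kappa\le k$*

*is fulfilled, then for every $x\in X^1$*
$$\dim\Lambda(h(x,\xi^1),\xi^1)<k\quad\text{almost surely.}$$

**Proof.** We may assume $k\le l$. Let $I$ be a set of $k$ constraint indices. Fixing $y_i$ for $i\notin I$ and including these constraints in $X^2$ gives a reduced problem with $k$ constraints. Its Kuhn–Tucker set $\Lambda_I(y,z)$ is minus the subdifferential of $\varphi$ in the variables $y_I$. It contains the projection of $\Lambda(y,z)$ to $\mathbb R^I$.

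If $\dim\Lambda(y,z)\ge k$, one of these projections has an interior point. It is thus enough to show that $(h(x,\xi^1),\xi^1)$ almost surely avoids each set
$$S_I=\{(y,z)\in Y\times Z^1:\Lambda_I(y,z)\text{ has an interior point}\}.$$
This set is Borel. Indeed, $\varphi$ is continuous in $y$ and Borel in $z$. The subgradient inequality can be tested on rational increments, and a convex set has an interior point exactly when it contains the vertices of a rational cube.

Let $\alpha\le1/2$. The projection of $S_I$ to $Y$ is analytic, hence Lebesgue measurable. By Lemma 2, its sections with $y_i$, $i\notin I$, fixed are null. Fubini's theorem and D.1 give the assertion.

Let $\alpha>1/2$, and fix $x$. For each set $J$ of $s_1-l$ coordinates, put $\Psi_J(z)=(h(x,z),z_J)$. By H($\alpha$), almost surely some $\Psi_J$ has an invertible derivative at $\xi^1$. The set where a Lipschitz map has an invertible derivative is a countable union of Borel sets on which the map is bi–Lipschitz [4, 3.2.2]. Let $A$ be one of these sets, and put
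$$A'=\{z\in A\cap Z^1:(h(x,z),z)\in S_I\}.$$

Consider a section of the Borel set $\Psi_J(A')$ in which $z_J$ and $y_i$, $i\notin I$, are fixed. On it, $|z-z'|\le C|y_I-y_I'|$. By A.1, the functions $f_0(\cdot,w)$ have a common Lipschitz constant on $X^2$. So H($\alpha$) yields assumption 3 of Lemma 2 for the reduced problem, and the section is null. Hence $\Psi_J(A')$ is null, and so is $A'$. Since $\xi^1$ has a density, the assertion follows. □

**Theorem 2** *Let the problem be of class $\alpha\in[0,1]$. If*
$$n\le3\qquad\text{or}\qquad\alpha\ge\frac{n-2}{n-1},$$
*then for every $x\in X^1$ the Kuhn–Tucker vector $\lambda(x,\xi^1)$ is almost surely unique, $\mathcal Q$ is Fréchet differentiable at $x$, and*
$$\nabla\mathcal Q(x)=E\Big[\nabla_xh_0(x,\xi^1)-\sum_{i=1}^l\lambda_i(x,\xi^1)\nabla_xh_i(x,\xi^1)\Big].\tag{12}$$

**Proof.** The hypothesis means that $(n-1)\kappa\le1$. By Theorem 1 with $k=1$, the convex function $\varphi(\cdot,\xi^1)$ almost surely has a single subgradient at $h(x,\xi^1)$, and so is differentiable there. Thus $Q(\cdot,\xi^1)$ is almost surely differentiable at $x$. Its Lipschitz constant is integrable, so dominated convergence gives Fréchet differentiability and (12). □

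### 4.2 Exactness of the bounds

Neither condition of Theorem 1 can be weakened.

**Theorem 3** *Let $l=d=k$, $X^1=(-1,1)^k$, $h_0=0$ and $h(x,z)=x+z$. Let $\xi^1$ be uniform on $[0,2]^k$.*

1. *If $(n-1)\kappa>k$, there is a problem of class $\alpha$ with $n$ recourse variables such that*
$$P\{\dim\Lambda(h(0,\xi^1),\xi^1)=k\}\ge2^{-k}$$
*and no partial derivative of $\mathcal Q$ exists at $0$. Its cost is linear in $v$. All its constraints, including those defining $X^2$, are of class $C^t$ for every integer $t<(n-1)/k$.*
2. *If $(n-k)\kappa>k$, the same conclusions on $\Lambda$ and $\mathcal Q$ hold for a problem of class $\alpha$ with $n$ recourse variables, linear $f$, a box $X^2$ and a convex cost.*

**Proof.** Put $m=n-1$ in case 1 and $m=n-k$ in case 2. Replacing $\alpha$ by $\max\{\alpha,1/2\}$ does not change $\kappa$, so we may assume $\alpha\ge1/2$. We have $m>2k$ and $\alpha<1-k/m$.

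Apply Lemma 3, and extend $q$ by coordinates to an $\alpha$–Hölder map on $[0,2]^k$. Let $\rho$ be uniform on $Z^2=[-1,1]^m$, and put
$$p(w|z)=1+3\,w\cdot q(z)/R,\tag{13}$$
where $R$ is so large that $p>0$. Then $E[R\xi^2\mid\xi^1=z]=q(z)$, and A.3, D.1 and H($\alpha$) hold. For $z\in K$, the function $F_z(u)=c(u)-q(z)\cdot u$ satisfies the assumptions of Lemma 4.

In case 2, take any penalty $\Phi$, write $v=(u,t)$, and set
$$X^2=[0,2]^m\times[-2,3]^k,\qquad f(v)=t,\qquad f_0(v,w)=c(u)+\Phi(t-\psi(u))-Rw\cdot u.$$
The cost is convex by Lemma 4. For $y\in(-2,3)^k$, the choice $t=y$ is optimal.

In case 1, put $\Phi=\Phi_0$ and $T=2+\max_{[0,2]^m}(c+|\psi|_\infty)$, and set
$$X^2=\{(u,t):u\in[0,2]^m,\ c(u)\le t\le T\},$$
$$f_j(u,t)=c(u)+\psi_j(u)-t,\qquad f_0((u,t),w)=t-Rw\cdot u.$$
For $y\in(-2,3)^k$ and a given $u$, the least feasible $t$ is $c(u)+\Phi_0(y-\psi(u))$.

In both cases A.1 holds, and A.2 holds because $Y\supset(-2,\infty)^k$. Lemma 4 gives
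$$Q(x,z)=\varphi(x+z,z)=F_z(u(z))+\Phi(x),\qquad z\in K,\ x\in X^1.\tag{14}$$

Now take $\Phi=\Phi_0$ in both cases. For $z\in K$, the set $\Lambda(z,z)$ is the simplex $\{\lambda\ge0:\sum_i\lambda_i\le1\}$, and $P\{\xi^1\in K\}=2^{-k}$. Every $Q(\cdot,z)$ is convex, so $\mathcal Q-2^{-k}\Phi_0$ is convex. Hence $\mathcal Q$ has a kink at $0$ along each coordinate axis. □

For $k=1$, this shows that Theorem 2 fails whenever $n\ge4$ and $\alpha<(n-2)/(n-1)$. The smallest example has four recourse variables, a linear cost, $C^2$ constraints and one uniformly distributed right–hand side.

By (14), the averaging may have no smoothing effect at all. For affine constraints we can say exactly when this is possible.

**Theorem 4** *Let $X^1=(-1,1)^d$. Consider all problems of class $\alpha$ with $n$ recourse variables and affine $f$, the number $l$ being arbitrary. The following assertions are equivalent:*

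1. *$(n-d)\kappa>d$,*
2. *every convex Lipschitz function on $X^1$ is the objective $\mathcal Q$ of such a problem,*
3. *$\Phi_0(x)=\max\{0,-x_1,\dots,-x_d\}$ is the objective of such a problem.*

*In particular, for $\alpha\le1/2$ the least sufficient number of recourse variables is $3d+1$.*

**Proof.** Assume 1. Extend the given function to a convex $L$–Lipschitz function on $\mathbb R^d$, with $L>0$. It has the form $L\sum_ix_i+2dL\,\Phi(x)$, where $\Phi$ is a penalty. Use the construction of case 2 above with $k=d$, but let $\xi^1$ be uniform on $K$. This law has a density, so the problem is still of class $\alpha$. By (14), $\mathcal Q=\Phi+\text{const}$. Multiplying $f_0$ by $2dL$ and choosing a suitable affine $h_0$ gives 2.

Clearly 2 implies 3.

Assume 3 and suppose that 1 fails. By Theorem 1 and (5), $\sigma=Q'(0,\xi^1;\cdot)$ is almost surely the support function of a set of dimension less than $d$, and $E\sigma=\Phi_0$. We use the classical argument that a simplex is indecomposable.

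Let $e_1,\dots,e_d$ be the unit vectors and let $e_0=-\sum_{i\ge1}e_i$. Consider the $d+1$ cones generated by $d$ of these vectors. They cover $\mathbb R^d$, and $\Phi_0$ is linear on each. For the generators of one cone, $\sum_i\sigma(e_i)-\sigma(\sum_ie_i)$ is nonnegative and has mean zero. It therefore vanishes almost surely, and then the sublinear function $\sigma$ is linear on that cone.

The functions linear on all these cones form a space of dimension $d+1$, spanned by the linear functions and $\Phi_0$. Hence $\sigma$ is a linear function plus $\tau\Phi_0$, where $\tau=\sum_{i=0}^d\sigma(e_i)\ge0$ and $E\tau=1$. On the event $\tau>0$, it is the support function of a $d$–dimensional simplex. This is a contradiction. □

### 4.3 Three–stage problems

The second random element was introduced in [7] with a view to multistage programs. We now show that one more decision changes the critical exponent.

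Let $X^3\subset\mathbb R^{n_3}$ be nonempty, convex and compact, and let $\xi^3$ take values in a compact set $Z^3$. Let $f_0(v,s,w,\zeta)$ be continuous on $\mathbb R^{n+n_3}\times Z^2\times Z^3$ and convex in $(v,s)$. Suppose that $(\xi^2,\xi^3)$ has a bounded Borel conditional density $p(w,\zeta|z)$ with respect to a product $\rho_2\otimes\rho_3$ of probability measures.

The decision $s\in X^3$ is taken after $\xi^2$ is observed. Thus (3) is replaced by
$$g(v,z)=\int\Big[\min_{s\in X^3}\int f_0(v,s,w,\zeta)\,p(w,\zeta|z)\,\rho_3(d\zeta)\Big]\rho_2(dw).\tag{15}$$
We keep D.1, A.2 and the assumptions on $X^2$ and $f$. Assumption H($\alpha$) now refers to $p(w,\zeta|z)$.

**Theorem 5**

1. *If H(1) holds, the conclusions of Theorem 2 hold for problem (1), (2), (15), for all $n$ and $n_3$.*
2. *There is such a problem with $d=l=1$, $n=4$ and $n_3=1$ which satisfies H($\alpha$) for every $\alpha<1$ and has $\mathcal Q(x)=\max\{0,-x\}+\mathrm{const}$ on $(-1,1)$.*

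**Proof.** *Assertion 1.* For a measurable policy $s:Z^2\to X^3$, put
$$J(v,s,z)=\iint f_0(v,s(w),w,\zeta)\,p(w,\zeta|z)\,\rho_3(d\zeta)\rho_2(dw).$$
The inner integral in (15) is continuous in $s$ and measurable in $w$, so its minimizers have a measurable selection [10, Theorem 14.37]. Hence $g(v,z)=\min_sJ(v,s,z)$.

By H(1), $J(\cdot,\cdot,z)-J(\cdot,\cdot,z')$ is Lipschitz with constant $C|z-z'|$ for the separable norm $|v|+\|s\|_{L^1(\rho_2)}$.

In the proof of Lemma 2 with $k=1$, classify the pairs $(y,z)$ only by the ball in (6), and choose for each an optimal pair $(v,s)$. Inequality (8) holds with $J$ in place of $g$, with this norm, and with $\alpha=1$. Optimal pairs belonging to distinct $y$ in one class are therefore uniformly separated, so there are only countably many such $y$. The rest of the proofs of Theorems 1 and 2 is unchanged.

*Assertion 2.* Use Lemma 3 with $k=1$ and $m=3$, so that $b=2$ and $N=8$. The third stage will replace each term $\gamma_rd_{ir}(z)u_i$ of $q(z)\cdot u$ by a much smaller function with the same slope on $K_2$.

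For $r\ge2$, put $\ell=r-\lfloor\sqrt r\rfloor$ and
$$\theta_r(t)=2^\ell\sum_{I\text{ of level }\ell}(t-\min I)\,\eta_I(t),\qquad A_r=2^{-\ell}\gamma_r .$$
Then $|\theta_r|\le2$, and $A_r\theta_r'=\gamma_r$ on $K_2$. By (9), $|\theta_r''|\le C\omega_\ell''\le C8^\ell\omega''$. By (10), $A_r\le Cr^24^{-r}2^{-\ell}$. So the functions
$$\varepsilon_rc(u)\pm A_r\theta_r(u_i),\qquad\varepsilon_r=C_1r^24^{-\lfloor\sqrt r\rfloor},\tag{16}$$
are convex for a suitable constant $C_1$. Choose $r_0\ge2$ such that $\bar\varepsilon=3\sum_{r\ge r_0}\varepsilon_r\le1/2$.

Let $\xi^1$ be uniform on $K$. Let $\xi^2$ be independent of $\xi^1$ and take the values $w=(i,r)$, $1\le i\le3$, $r\ge r_0$, with probabilities $\mu_r$ proportional to $r^{-2}$. Let $\rho_2$ be its law. We identify these values with the terms of a convergent real sequence, whose closure is $Z^2$. Quantities indexed by $(i,r)$ are defined as zero at the limit point.

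Put $q_i^0(z)=\gamma_0+\sum_{1\le r<r_0}\gamma_rd_{ir}(z)$ and
$$e(z,w)=\big(q^0(z),\ \mu_r^{-1}A_rd_{ir}(z)\big)\in\mathbb R^4 .$$
By (11), $q^0$ is Lipschitz on $K$. Also $\mu_r^{-1}A_r\le Cr^42^{\sqrt r}8^{-r}$. Hence (11) shows that $e(\cdot,w)$ is $\alpha$–Hölder on $K$, uniformly in $w$, for every $\alpha<1$.

Let $\rho_3$ be uniform on $[-1,1]^4$, and put $p(w,\zeta|z)=1+3\zeta\cdot e(z,w)/R$ with $R$ large. Take $h_0=0$, $h(x,z)=x+z$, $X^2=[0,2]^3\times[-2,3]$, $f(u,t)=t$, $X^3=[-2,2]$ and
$$f_0=(1-\bar\varepsilon)c(u)+\Phi_0(t-\psi(u))+\mu_r^{-1}\big[\varepsilon_rc(u)+A_r|s-\theta_r(u_i)|\big]-R\zeta\cdot(u,s).$$
This function is convex in $(u,t,s)$ by Lemma 4 and (16). It is continuous because $\varepsilon_r/\mu_r\to0$ and $A_r/\mu_r\to0$.

Since $d_{ir}(z)\in\{0,1\}$, the decision $s=\theta_r(u_i)$ is optimal in (15). Therefore $g((u,t),z)=F_z(u)+\Phi_0(t-\psi(u))$, where
$$F_z(u)=c(u)-q^0(z)\cdot u-\sum_{i=1}^3\sum_{r\ge r_0}A_rd_{ir}(z)\theta_r(u_i).$$
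The series converges in $C^2$. By (16), $F_z-c/2$ is convex, and by (10), $\nabla F_z(u(z))=0$. Lemma 4 gives (14) with $\Phi=\Phi_0$. Taking expectations completes the proof. □

### 4.4 Discussion

Within the convex model A.1–A.3, D.1, the independence assumption of [7] is superfluous exactly up to three recourse variables. From four variables on, the critical Hölder exponent is $(n-2)/(n-1)$. The Lipschitz condition used in [7, Theorem 4] is thus the only Hölder condition that works in all dimensions. With a third stage of the form (15), it is the only one that works even for $n=4$ and $n_3=1$.

Three short examples show the role of the other assumptions.

* *A.3 cannot be omitted.* Let $\xi^2=\xi^1$ be uniform on $[0,2]$. Minimizing $|v-\xi^2|$ over $v\in[-2,3]$ with $v\le x+\xi^1$ gives $\mathcal Q(x)=\max\{0,-x\}$ on $(-1,1)$, although $n=1$.
* *Convexity cannot be omitted.* Keep this $\xi^1$, and use (13) with $m=1$ and $q(z)=z$. Take the cost $u(Rw-t)$ on $[0,1]\times[-2,3]$ and the constraint $t\le x+z$. Then $\mathcal Q(x)=\min\{0,-x\}$, although $n=2$ and H(1) holds.
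* *The density of $\xi^1$ cannot be omitted from H($\alpha$).* In Theorem 3, regard $(\xi^1,q(\xi^1))$ as the first random element. The density (13) is affine in this element, while D.1 and $\mathcal Q$ are unchanged. So for $n\ge4$, D.3 cannot simply be replaced by the Lipschitz density condition of [7, Theorem 4].
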